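\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\def\B{{\bf B}}
\def\J{{\bf J}}
\def\L{{\bf L}}
\def\R{{\bf R}}
\def\S{{\bf S}}
\def\b{{\bf b}}
\def\e{{\bf e}}
\def\m{{\bf m}}
\def\r{{\bf r}}
\def\u{{\bf u}}
\def\v{{\bf v}}
\def\btau{\boldsymbol{\tau}}
\def\Tr{{\rm T}}
\def\eps{\varepsilon}

\title{Global Controllability of Spacecraft Attitude Using Arbitrarily Weak Magnetic Torques:\\ An Exact Condition for Conservative Time-Varying Environments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The magnetic torques of a spacecraft can be much weaker than the gravity gradient torque, and in an eccentric orbit there is no energy integral to keep the free motion bounded. We consider the nonlinear attitude dynamics of a solid rigid body with three coils, in a magnetic field bounded away from zero, under a conservative torque whose potential is polynomial in the attitude matrix. The field and the potential need not be periodic, but they and all their time derivatives are bounded. We derive an explicit scalar condition that is necessary and sufficient for global controllability, uniformly in the initial time. The condition does not involve the strength $\eps$ of the coils. When it holds, states of bounded angular momentum can be joined in a time polynomial in $1/\eps$. In particular, under gravity gradient torque, a spacecraft whose principal moments are not all equal is controllable in every elliptic orbit, including orbits on the magnetic equator.
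\end{abstract}

\section{Introduction}

Magnetic coils need no propellant and do not wear out, and many small spacecraft carry no other attitude actuator. They have two handicaps. Their torque is always perpendicular to the local field. It is also small, possibly smaller than the gravity gradient torque or the torque of the spacecraft's residual magnetization. Any design for large maneuvers therefore rests on the assumption that the desired state can be reached at all.

Yang \cite{yang16} studied this question for the model linearized about nadir pointing in a circular orbit and a dipole field. He showed that this model is not controllable on the magnetic equator, and gave two inequalities on the moments of inertia as a sufficient condition for inclined orbits. Related linear results are in \cite{skg17,mk20}. Yang also observed that the available nonlinear condition is only sufficient and is difficult to check.

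That condition is due to Bhat \cite{bhat05}. For a spacecraft subject to no other torque, he proved global controllability when the field is periodic and is always linearly independent of its derivative. Yevgenieva, Zuyev, and Kalosha \cite{yzk24} included gravity gradient torque and proved local controllability in a circular equatorial orbit, under conditions on the inertia. The standard route to global results \cite{lobry74,lwf94,bhat05} combines a Lie rank condition with recurrence of the free motion, and it obtains recurrence from a conserved energy. In a circular orbit the Jacobi integral can serve this purpose. In an eccentric orbit this integral is lost, and we know of no proof that the free motion is recurrent. Weak coils cannot cancel the gravity gradient torque, and the Earth's rotation makes the field nonperiodic as well.

In this paper, we remove the need for an energy integral and for periodicity. For three coils and conservative environmental torques, under assumptions (A1)--(A3) below, we prove that uniform global controllability is equivalent to the scalar condition (\ref{PE}), whatever the bound $\eps$ on the dipole moment. States of bounded angular momentum can then be joined in time $O(\eps^{-\gamma})$ for every $\gamma>4$. For periodic or quasi-periodic data the result has a simple meaning: \emph{the only obstruction to controllability is conservation of the angular momentum along the field}. The main step is to construct an arbitrarily small magnetic feedback that gives the system an invariant probability density.

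Two ideas come from the study of weak swimmers in incompressible flows. Burago, Ivanov, and Novikov \cite{bin20} prove reachability by isoperimetric growth of the reachable set. Kryzhevich and Stepanov \cite{ks19} add a small correction to the flow to make a weighted volume invariant. Both works treat a bounded drift of small mean in $\mathbb{R}^n$, with a control in every direction. Here the drift is unbounded and only two of the six directions are actuated, so the correction has to be built from Lie brackets. That step is related to the nonholonomic Moser theorem of Khesin and Lee \cite{kl09}.

Section 2 sets up the model and states the condition. Section 3 constructs the feedback and proves the controllability theorem. Section 4 concludes.

\section{The nonlinear time-varying model}

Let $\J$ be the inertia matrix, with principal moments $J_1,J_2,J_3>0$. Let $\R\in SO(3)$ map body coordinates to inertial coordinates, and put $\S=\R\J^{-1}\R^{\Tr}$. The angular momentum $\L$ and the magnetic field $\B(t)$ are expressed in the inertial frame, and the dipole moment $\m\in\mathbb{R}^3$ of the coils in the body frame. On $M=SO(3)\times\mathbb{R}^3$ the equations of motion are
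\begin{equation}
\dot{\R}=[\S\L]_{\times}\R,\qquad
\dot{\L}=\btau(t,\R)+(\R\m)\times\B(t),
\label{model}
\end{equation}
where $[\v]_\times$ is the matrix of the cross product with $\v$. Let $D_{\v}$ denote the vector field $\R\mapsto[\v]_\times\R$, acting on functions as a derivative, and let $D_1,D_2,D_3$ correspond to the inertial axes. The environmental torque has a potential $V(t,\R)$:
\[
\btau=-[D_1V,\,D_2V,\,D_3V]^{\Tr}.
\]
The following assumptions hold throughout the paper.
\begin{itemize}
\item[(A1)] $J_i<J_j+J_k$ for distinct $i,j,k$. This is true of every body that is not contained in a plane.
\item[(A2)] $\B$ is smooth and bounded on $\mathbb{R}$, each of its derivatives is bounded, and $\inf|\B|>0$.
\item[(A3)] $V$ is a polynomial in the entries of $\R$. Its coefficients are smooth bounded functions of $t$, and each of their derivatives is bounded.
\end{itemize}
The main example is
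\begin{equation}
V=\frac{3\mu}{2|\r|^5}\,\r\cdot\R\J\R^{\Tr}\r-\B\cdot\R\m_0 ,
\label{gg}
\end{equation}
which gives the gravity gradient torque $3\mu|\r|^{-5}\,\r\times\R\J\R^{\Tr}\r$ and the torque of a permanent dipole $\m_0$ of any size. Here $\mu>0$ is the gravitational parameter. The orbit $\r(t)$ may be any smooth bounded curve with bounded derivatives and $\inf|\r\times\dot\r|>0$. Every Keplerian ellipse qualifies.

Put $\b=\B/|\B|$ and $g=\b\cdot\btau$. Whatever the input is,
\begin{equation}
\frac{d}{dt}(\b\cdot\L)=\dot\b\cdot\L+g(t,\R).
\label{along}
\end{equation}
Let $\langle f\rangle$ be the mean of $f$ over $\R$ with respect to the normalized Haar measure $d\R$. The two terms on the right of (\ref{along}) are measured by
\[
\sigma(t)=|\dot\b(t)|^2+\langle g^2\rangle(t).
\]
The controllability condition will be
\begin{equation}
\inf_{t\in\mathbb{R}}\int_t^{t+T_0}\sigma(s)\,ds>0
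\quad\mbox{for some } T_0>0 .
\label{PE}
\end{equation}

To describe the available torques, complete $\b$ to a right-handed orthonormal frame $\e_1,\e_2,\b$ by solving
\[
\dot\e_a=-c_a\b,\qquad c_a=\e_a\cdot\dot\b,\qquad a=1,2 .
\]
This frame has bounded derivatives, and $c_1^2+c_2^2=|\dot\b|^2$. The torque $\u=u_1\e_1+u_2\e_2$ is produced by
\begin{equation}
\m=\R^{\Tr}(\B\times\u)/|\B|^2,\qquad |\m|=|\u|/|\B| .
\label{dipole}
\end{equation}
We therefore take $u_1,u_2$ as the inputs. On $\mathbb{R}\times M$, system (\ref{model}) becomes the vector field $X_0+u_1X_1+u_2X_2$, where
\[
X_0=\partial_t+D_{\S\L}+\btau\cdot\nabla_{\L},\qquad
X_a=\e_a\cdot\nabla_{\L}.
\]
With $\partial_{\b}=\b\cdot\nabla_{\L}$ and $Z_a=D_{\S\e_a}$, the first brackets are
\begin{equation}
Y_a:=X_aX_0-X_0X_a=Z_a+c_a\partial_{\b}.
\label{Ya}
\end{equation}

We have $D_{\v}\S=[\v]_\times\S-\S[\v]_\times$. Since $\S$ is symmetric, this gives $\sum_iD_i(\S\v)_i=0$ for every $\v$ independent of $\R$. Thus $D_{\S\v}$ is divergence free, and $X_0,X_1,X_2$ preserve the volume $dt\,d\R\,d\L$. Bounded inputs give solutions for all time, because $\dot\L$ is bounded. The same formula gives $D_{\S\L}(\L\cdot\S\L)=0$. Hence
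\begin{equation}
X_0E=\partial_tV\quad\mbox{for } E=\tfrac12\L\cdot\S\L+V .
\label{energy}
\end{equation}
Finally, $\langle\btau\rangle=0$ because each component of $\btau$ is a derivative along some $D_i$. In particular $\langle g\rangle=0$.

\section{The proof of global controllability}

Write $\Omega_n=SO(3)\times\{|\L|\le n\}$, and write $|A|$ for the volume of a subset of $M$ or of $\mathbb{R}\times M$.

\begin{definition}\label{def}
System (\ref{model}) is uniformly controllable with dipole bound $\eps$ if for every $L_*>0$ there is a $T>0$ with the following property. Whenever $t_f-t_0\ge T$ and $x_0,x_f\in\Omega_{L_*}$, some piecewise continuous input with $|\m(t)|\le\eps$ steers $x_0$ at time $t_0$ to $x_f$ at time $t_f$.
\end{definition}

For a family of vector fields, a \emph{word} is a composition of finitely many of their flows. The \emph{rank} at a point is the dimension of the space spanned there by the fields and all their iterated brackets. We use three classical facts \cite[Chapters 5 and 8]{as04}.

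\begin{theorem}\label{classical}
Consider smooth vector fields on a connected manifold of dimension $d$.
\begin{itemize}
\item[(i)] (Chow--Rashevskii) If the rank is $d$ everywhere, any two points are joined by a word.
\item[(ii)] (Krener) If the rank is $d$ everywhere, then from each point there is a word of $d$ flows whose endpoint is a local diffeomorphism of the $d$ flow times, near some arbitrarily small positive values of these times.
\item[(iii)] (Hermann--Nagano) If the fields are analytic, the rank is the same at any two points joined by a word.
\end{itemize}
\end{theorem}

First, we construct the feedback. This part does not use (\ref{PE}). The construction rests on the fact that the brackets of $Z_1$ and $Z_2$ span all attitude directions, even when $Z_1$ and $Z_2$ themselves are left out.

\begin{lemma}\label{brackets}
For every fixed frame $\e_1,\e_2,\b$, the brackets of $Z_1,Z_2$ of length at least two span the tangent space of $SO(3)$ at every point.
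\end{lemma}

\begin{proof}
For vectors $\v,\v'$ depending on $\R$, the bracket $[D_{\v},D_{\v'}]$ is the field associated with the vector $D_{\v}\v'-D_{\v'}\v-\v\times\v'$. For $Z_3:=[Z_1,Z_2]$ this vector is
\[
\S\e_1\times\S\e_2-\S(\S\e_1\times\e_2+\e_1\times\S\e_2)=\S{\bf G}\b,
\]
where ${\bf G}=(\det\S)\S^{-2}+\S-({\rm tr}\,\S){\bf I}$. The eigenvalues of the symmetric matrix ${\bf G}$ are $(J_i-J_j-J_k)/(J_jJ_k)$, which are negative by (A1). So $\b\cdot{\bf G}\b<0$, and $Z_1,Z_2,Z_3$ are independent everywhere.

Suppose that a covector $\lambda\ne0$ at $\R_0$ annihilates all brackets of length at least two. The numbers $\lambda_a=\lambda(Z_a)$, $a=1,2$, are not both zero. Define a nowhere vanishing one-form $\vartheta$ on $SO(3)$ by
\[
\vartheta(Z_1)=\lambda_1,\qquad \vartheta(Z_2)=\lambda_2,\qquad \vartheta(Z_3)=0 .
\]
On $SO(3)\times\mathbb{R}$, with extra coordinate $q$, consider the analytic fields $\hat Z_a=Z_a+\lambda_a\partial_q$. Their brackets of length at least two are those of $Z_1,Z_2$. At $(\R_0,0)$ the covector $dq-\lambda$ annihilates these fields and all their brackets, so the rank there is three.

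By Theorem \ref{classical}(i), words in $\hat Z_1,\hat Z_2$ lead from $(\R_0,0)$ to a point above any given $\R$. The rank does not depend on $q$, so by Theorem \ref{classical}(iii) it is three everywhere. Thus every bracket lies in the span of $\hat Z_1,\hat Z_2,Z_3$, which is the kernel of $dq-\vartheta$. It follows that
\[
d\vartheta(Z_i,Z_j)=-\vartheta([Z_i,Z_j])=0,\qquad i,j=1,2,3 .
\]
The fundamental group of $SO(3)$ is finite, so $\vartheta=df$ for some function $f$. Then $\vartheta$ vanishes at a maximum of $f$, a contradiction.
\end{proof}

To keep track of large angular momenta, let $K\ge1$ and $\Lambda=(K^2+|\L|^2)^{1/2}$. A family of smooth functions $f(t,\R,\L)$ has \emph{order $k$} if
\[
|\partial_t^{\,j}D_{i_1}\cdots D_{i_l}\partial_{\L}^{\beta}f|\le C_{j,l,\beta}\,\Lambda^{k-|\beta|}
\]
for all $j,l,\beta$, with constants independent of the point, of $K$, and of the member of the family. The operator $X_0$ raises the order by one, $X_1$ and $X_2$ lower it by one, and $Y_1$ and $Y_2$ preserve it.

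\begin{lemma}\label{divergence}
If $F$ has order $k$ and $\langle F\rangle=0$ for all $(t,\L)$, then
\[
F=X_0\varphi_0+X_1\varphi_1+X_2\varphi_2,
\]
where $\varphi_0$ has order $k-1$ and $\varphi_1,\varphi_2$ have order $k+1$. The supports of the $\varphi_i$ in $(t,\L)$ are contained in that of $F$.
\end{lemma}

\begin{proof}
The Laplacian $\Delta=\sum_iD_i^2$ has a continuous inverse on the smooth functions of mean zero on $SO(3)$. This inverse commutes with derivatives in $t$ and $\L$. Hence $F_i=D_i\Delta^{-1}F$ has order $k$, and $F$ is the divergence of $\sum_iF_iD_i$.

Apply Lemma \ref{brackets} and a partition of unity on the compact set of pairs (frame, $\R$). This gives finitely many brackets $Z_\omega$ of length at least two such that $D_i=\sum_\omega f_{i\omega}Z_\omega$, with $f_{i\omega}$ smooth in the frame and in $\R$. Each $Z_\omega$ is divergence free, so
\[
F=\sum_\omega Z_\omega\Big(\sum_if_{i\omega}F_i\Big).
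\]
The terms $c_a\partial_{\b}$ in (\ref{Ya}) commute with each other and with $Z_1,Z_2$. Since $Z_\omega$ has length at least two, it therefore equals the same bracket formed from $Y_1,Y_2$. Expand these commutators into products and collect terms by their leftmost factor. The result is $F=Y_1G_1+Y_2G_2$ with $G_1,G_2$ of order $k$. By (\ref{Ya}) we can take
\[
\varphi_0=-X_1G_1-X_2G_2,\qquad \varphi_a=X_0G_a .
\]
Every operation used is local in $(t,\L)$.
\end{proof}

\begin{theorem}\label{density}
Assume (A1)--(A3) and let $N>3$. There are constants $K_0,C$ such that for every $K\ge K_0$ there are smooth functions $\rho,k_1,k_2$ on $\mathbb{R}\times M$ with
\begin{gather}
X_0\rho+X_1(k_1\rho)+X_2(k_2\rho)=0,\qquad \int_M\rho(t,\cdot)=1,
\label{liouville}\\
C^{-1}K^{N-3}\Lambda^{-N}\le\rho\le CK^{N-3}\Lambda^{-N},\qquad
|k_1|+|k_2|\le C/\Lambda .
\label{bounds}
\end{gather}
Thus, under the feedback $u_a=k_a$, of size at most $C/K$, the flow carries the probability density $\rho(t,\cdot)$ to $\rho(t',\cdot)$ for all $t,t'$.
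\end{theorem}

\begin{proof}
For large $K$, put
\[
\rho_1=(K^2+E)^{-N/2},\qquad
\rho_0=(K^2+\tfrac12\L\cdot\S\L)^{-N/2},\qquad
\psi=\langle\rho_1-\rho_0\rangle .
\]
Then $\rho_1$ is comparable to $\Lambda^{-N}$. The formula
\[
\rho_1-\rho_0=-\frac N2\,V\int_0^1(K^2+\tfrac12\L\cdot\S\L+sV)^{-N/2-1}\,ds
\]
shows that $\rho_1-\rho_0$ and $\psi$ have order $-N-2$. By (\ref{energy}), $X_0\rho_1=\partial_t\rho_1=\partial_t(\rho_1-\rho_0)$. Therefore
\[
F:=X_0(\rho_1-\psi)=\partial_t(\rho_1-\rho_0-\psi)-\btau\cdot\nabla_{\L}\psi .
\]
This function has order $-N-2$. Its mean is zero, by the choice of $\psi$ and because $\langle\btau\rangle=0$.

Lemma \ref{divergence} gives $F=\sum_{i=0}^2X_i\varphi_i$, with $\varphi_0$ of order $-N-3$ and $\varphi_1,\varphi_2$ of order $-N-1$. Set
\[
\rho=\rho_1-\psi-\varphi_0,\qquad k_a=-\varphi_a/\rho .
\]
For large $K$, the function $\rho$ is positive and comparable to $\Lambda^{-N}$, so $|k_a|\le C/\Lambda$. The first equation of (\ref{liouville}) holds by construction. It is the continuity equation of the closed loop, whose flow is complete, so $\int_M\rho(t,\cdot)$ does not depend on $t$. This integral is comparable to $K^{3-N}$, and dividing $\rho$ by it finishes the proof.
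\end{proof}

Next we show that, under (\ref{PE}), the reachable set comes to carry more than half of this probability. Condition (\ref{PE}) is assumed in the next four lemmas.

Since $\dot\sigma$ is bounded, there are $\delta,\sigma_0,T_1>0$ such that every time interval of length $T_1$ contains a \emph{window} $I=(t_c-3\delta,t_c+3\delta)$ on which $\sigma\ge\sigma_0$. We put
\[
I'=[t_c-2\delta,t_c+2\delta],\qquad I''=[t_c-\delta,t_c+\delta].
\]
Below, $c$ and $C$ denote positive constants that do not depend on the window, on $K$, on $\eps$, or on the set being estimated.

\begin{lemma}\label{rank}
The fields $X_0,X_1,X_2$ have rank seven wherever $\sigma(t)>0$.
\end{lemma}

\begin{proof}
Consider the combinations of these fields and their brackets with smooth coefficients. They form a Lie algebra. As in the proof of Lemma \ref{divergence}, it contains $D_1,D_2,D_3$. So it contains $c_a\partial_{\b}=Y_a-Z_a$. Modulo $X_1,X_2$ and the $D_j$, the bracket $[D_i,X_0]$ equals $(D_ig)\partial_{\b}$. Further brackets with the $D_j$ give $(D_{i_1}\cdots D_{i_l}g)\partial_{\b}$ for all $l\ge1$.

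If $\sigma(t)>0$, then either some $c_a(t)\neq0$, or $g(t,\cdot)$ is a nonzero analytic function of mean zero. In the second case it is not constant, so at each $\R$ one of its derivatives is nonzero. In both cases we obtain the direction $\partial_{\b}$. Together with $X_0,X_1,X_2,D_1,D_2,D_3$, it spans the tangent space.
\end{proof}

Let $A\subset\mathbb{R}\times M$ be a Borel set with indicator function $w$. We say that $A$ \emph{has a perimeter} if the distributions $X_iw$ are locally finite measures. Its perimeter measure is then
\[
\Pi_A=|X_0w|+|X_1w|+|X_2w| .
\]
The next two inequalities are standard for a fixed system of vector fields; see \cite{gn96}. We include a proof because the constants must be the same for all windows.

\begin{lemma}\label{local}
For each $n\ge1$ there are $n'\ge n$, $\alpha\in(0,1)$, $v_*>0$, and $C$ such that the following hold for every window and every set $A$ with a perimeter, where $H=I'\times\Omega_n$.
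\begin{itemize}
\item[(a)] $\min\{|H\cap A|,|H\setminus A|\}\le C\,\Pi_A(I\times\Omega_{n'})$.
\item[(b)] If $A\subset H$ and $|A|\le v_*$, then $|A|^{\alpha}\le C\,\Pi_A(I\times M)$.
\end{itemize}
\end{lemma}

\begin{proof}
Translate each window so that $t_c=0$. By the Arzel\`a--Ascoli theorem, the translated frames and coefficients of $V$ have compact closure in $C^\infty$. Every system in the closure has the same form and satisfies $\sigma\ge\sigma_0$, so Lemma \ref{rank} applies to it. The constructions below persist under small perturbations of the system. A finite cover of the closure therefore makes the constants uniform.

Let $W$ be a word with flow times $s_j$. Suppose that its paths from a set $U$ stay in a compact subset of an open set $O$. Then
\begin{equation}
\int_U|w\circ W-w|\le\Big(\sum_j|s_j|\Big)\Pi_A(O).
\label{cost}
\end{equation}
For a single flow this follows from
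$\frac{d}{ds}\int(w\circ e^{sX_i})\phi=\int(\phi\circ e^{-sX_i})\,d(X_iw)$
for test functions $\phi$. For a word, add these estimates and use the preservation of volume.

(a) Let $z,z'\in H$. In $I\times M$, take the word from $z$ given by Theorem \ref{classical}(ii), and follow it by a fixed word that ends at $z'$. We obtain words $W_s$, with $s$ in a small ball of $\mathbb{R}^7$, and neighborhoods $U$ of $z$ and $U'$ of $z'$, with the following property. For each $y\in U$, the map $s\mapsto W_s(y)$ is a diffeomorphism with bounded Jacobian onto a set containing $U'$. Changing variables and using (\ref{cost}),
\[
|U\cap A|\,|U'\setminus A|\le C\iint|w(W_sy)-w(y)|\,dy\,ds\le C\,\Pi_A(I\times\Omega_{n'})
\]
for a suitable $n'$. Cover $H\times H$ by finitely many sets $U\times U'$. This bounds the product $|H\cap A|\,|H\setminus A|$, and one of its factors is at least $|H|/2$.

(b) Cover $H$ by finitely many small coordinate neighborhoods $U$. On each, choose seven uniformly independent brackets, of length at most $l$. For a bracket $X$ of length $j$, the corresponding iterated commutator of flows, each of duration $s$, has the form $y\mapsto y+s^jX(y)+s^{j+1}f(s,y)$ with $f$ smooth \cite[Chapter 2]{mont02}.

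Substitute $s=\xi_i^{1/j}$ in the $i$th commutator and compose the seven maps. This gives words $W_\xi$, $\xi\in(0,r)^7$, of total duration at most $Cr^{1/l}$. The differential of $\xi\mapsto W_\xi(y)$ is within $O(r^{1/l})$ of the matrix of the seven brackets at $y$. For small $r$ this map is thus injective, with Jacobian bounded below. So the set of $\xi$ with $W_\xi(y)\in A$ has measure at most $C_0|A|$.

Choose $r^7=2C_0|A|$, which is allowed if $v_*$ is small. Then at least half of the words move a given $y\in U\cap A$ out of $A$. Averaging (\ref{cost}) over $\xi$ gives $|U\cap A|\le Cr^{1/l}\Pi_A(I\times M)$. Summing over the sets $U$ proves (b) with $\alpha=1-1/(7l)$.
\end{proof}

We now extend (a) to all angular momenta. Let $\rho$ be the density of Theorem \ref{density}. For a set $A$ with time slices $A_t\subset M$, put
\[
p(t)=\int_{A_t}\rho(t,\cdot).
\]

\begin{lemma}\label{weighted}
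Let $K$ be sufficiently large and let $A$ have a perimeter. If $0<q\le p(t)\le1-q$ throughout a window $I$, then
\[
\int_{I\times M}\rho\,d\Pi_A\ge cK^{-3}q^{1+\kappa},\qquad \kappa=\frac{3}{N-3}.
\]
\end{lemma}

\begin{proof}
Let $\eta(t)$ be a translate of a fixed smooth cutoff, with $0\le\eta\le1$, supported in $I'$ and equal to one on $I''$. Let $\chi(\L)\ge0$ be smooth, of integral one, supported in $|\L|\le1$, and positive on $|\L|\le1/2$. Put $\chi_n(\L)=n^{-3}\chi(\L/n)$. We claim that for $n\ge1$
\begin{equation}
\eta\,(\chi_n-\chi_1)=X_0\varphi_0+X_1\varphi_1+X_2\varphi_2,
\label{transport}
\end{equation}
with smooth $\varphi_i$ that are supported in $I'\times\Omega_n$ and bounded independently of $n$ and of the window.

In proving the claim, we take orders with respect to $(1+|\L|^2)^{1/2}$. We have
\[
\chi_n-\chi_1=\nabla_{\L}\cdot\boldsymbol{\Phi},\qquad
\boldsymbol{\Phi}(\L)=-\int_1^n\frac{\L}{r}\,\chi_r(\L)\,dr .
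\]
Only $r\ge|\L|$ contributes, so $\boldsymbol{\Phi}$ has order $-2$ and vanishes for $|\L|\ge n$. The function $h=\eta\,\b\cdot\boldsymbol{\Phi}/\sigma$ also has order $-2$, and it does not depend on $\R$. Using (\ref{Ya}),
\[
\eta\,\nabla_{\L}\cdot\boldsymbol{\Phi}
=\sum_aX_a(\eta\,\e_a\cdot\boldsymbol{\Phi})+\sum_aY_a(c_ah)+\langle g^2\rangle\partial_{\b}h .
\]
Both sums have the form required in (\ref{transport}). For the last term, note that $\langle g\rangle=0$ and $\langle D_{\S\L}g\rangle=0$. Hence $\langle X_0(gh)\rangle=\langle g\btau\rangle\cdot\nabla_{\L}h$, which gives
\[
\langle g^2\rangle\partial_{\b}h
=X_0(gh)-\sum_aX_a\big(\langle g\,\btau\cdot\e_a\rangle h\big)
-\big(X_0(gh)-\langle X_0(gh)\rangle\big).
\]
The last expression in parentheses has mean zero and order $-1$. Lemma \ref{divergence} writes it in the required form, with functions of order at most zero. This proves the claim.

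Let $w$ be the indicator of $A$. Apply Lemma \ref{local}(a) to $I'\times\Omega_1$, and let $n_0$ be the resulting $n'$. One of the functions $w$ and $1-w$, which we call $\tilde w$, satisfies $\int\tilde w\eta\chi_1\le C\,\Pi_A(I\times\Omega_{n_0})$. Multiplying (\ref{transport}) by $\tilde w$ and integrating by parts gives $\int\tilde w\eta\chi_n\le C\,\Pi_A(I\times\Omega_n)$ for all $n\ge n_0$. Therefore
\begin{equation}
\int_{I''\times\Omega_{n/2}}\tilde w\le Cn^3\,\Pi_A(I\times\Omega_n),\qquad n\ge n_0 .
\label{scale}
\end{equation}

Let $K\ge n_0$. Divide $M$ into $\Sigma_0=\Omega_K$ and the shells $\Sigma_j=\Omega_{2^jK}\setminus\Omega_{2^{j-1}K}$, $j\ge1$. By (\ref{bounds}), the supremum of $\rho$ on $I\times\Sigma_j$ is at most a constant times its infimum on $I\times\Omega_{2^{j+1}K}$. Use (\ref{scale}) with $n=2^{j+1}K$ for $j\le j_0$, and (\ref{bounds}) alone for $j>j_0$. This yields
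\[
2\delta q\le\int_{I''\times M}\tilde w\rho
\le C\,8^{j_0}K^3\int_{I\times M}\rho\,d\Pi_A+C\,2^{-(N-3)j_0}.
\]
Take the least $j_0\ge0$ for which the last term is at most $\delta q$. Then $8^{j_0}\le Cq^{-\kappa}$, and the lemma follows.
\end{proof}

Let $0<\eps\le1$, and allow piecewise constant inputs $(u_1,u_2)$ with the five values $(0,0)$, $(\pm\eps,0)$, $(0,\pm\eps)$. The \emph{open reachable set} of $(t_0,x_0)$ is the interior, in $\mathbb{R}\times M$, of the set of points reached from it with these inputs.

\begin{lemma}\label{growth}
For $L_*>0$ and $\gamma>4$ there are $N,C_1,C_2$, independent of $\eps$ and $t_0$, with the following property. If $K=C_1/\eps$ and $A$ is the open reachable set of $(t_0,x_0)$ with $x_0\in\Omega_{L_*}$, then
\[
p(t)>2/3\qquad\mbox{for all } t\ge t_0+C_2\eps^{-\gamma}.
\]
\end{lemma}

\begin{proof}
\emph{The probability grows with the perimeter.}
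The set $A$ is invariant under the forward flows of $X_0$ and $X_0\pm\eps X_a$. Its indicator $w$ therefore has nonnegative distributional derivatives along these fields. So $\nu=X_0w$ is a nonnegative measure, and
\begin{equation}
|X_aw|\le\nu/\eps,\qquad \Pi_A\le3\nu/\eps .
\label{perimeter}
\end{equation}
Along each free trajectory, $w$ is nondecreasing and, since $A$ is open, continuous from the left. The free flow preserves volume. It follows that $p$ is continuous from the left and that
\begin{equation}
\nu((-\infty,t)\times M)=|A_t| .
\label{volume}
\end{equation}

Given $N$, choose $C_1$ so large that Theorem \ref{density} and Lemma \ref{weighted} apply and $|k_1|+|k_2|\le\eps/2$. The set $A$ is bounded on bounded time intervals. For a test function $\theta(t)\ge0$, equations (\ref{liouville}) and (\ref{perimeter}) thus give
\[
-\int\dot\theta\,p\,dt=\int\theta\rho\,d\nu+\sum_a\int\theta\rho\,k_a\,d(X_aw)
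\ge\frac12\int\theta\rho\,d\nu .
\]
Hence
\begin{equation}
p(t')-p(t)\ge\frac{\eps}{6}\int_{(t,t')\times M}\rho\,d\Pi_A,\qquad t<t' .
\label{gain}
\end{equation}

\emph{The first window gives a polynomial amount of probability.}
Choose $n\ge1$ so that all trajectories from $\Omega_{L_*}$ with $|\u|\le1$ stay in $\Omega_n$ for a time $T_1$. Take a window in $[t_0,t_0+T_1]$ and follow the free motion up to its center $t_c$. Let $A'\subset A$ be the open reachable set of the resulting point.

For $t_c<t\le t_c+\delta$, let $A'(t)$ be the part of $A'$ before time $t$. Its volume is $y(t)=\int_{t_c}^t|A'_s|\,ds$, which is positive by Lemma \ref{rank} and Theorem \ref{classical}(ii). Cutting $A'$ at time $t$ adds $|A'_t|$ to the variation along $X_0$, and nothing along $X_1,X_2$. By (\ref{perimeter}) and (\ref{volume}) for $A'$, the total perimeter of $A'(t)$ is at most $4|A'_t|/\eps$.

Lemma \ref{local}(b) now gives $\dot y\ge c\eps y^{\alpha}$ almost everywhere, as long as $y\le v_*$. Hence $y(t_c+\delta)\ge c\eps^{Q}$, where $Q=1/(1-\alpha)$ does not depend on $N$. Since $|A'_t|$ is nondecreasing, $|A'_{t_c+\delta}|\ge c\eps^Q$. On $\Omega_n$ we have $\rho\ge cK^{-3}$, and $p$ is nondecreasing by (\ref{gain}). So
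\[
p(t_0+T_1)\ge p_0:=c\,\eps^{Q+3}.
\]

\emph{The later windows double it repeatedly.}
Consider a window on which $q\le p\le2/3$. Apply Lemma \ref{weighted} with $q/2$ in place of $q$. By (\ref{gain}), $p$ increases by at least $c\eps^4q^{1+\kappa}$ across this window. So once $p\ge q$, within a further time $C\eps^{-4}q^{-\kappa}$ either $p\ge2q$ or $p>2/3$. Summing over $q=p_0,2p_0,4p_0,\ldots$, we find that $p>2/3$ after a time at most
\[
T_1+C\eps^{-4}p_0^{-\kappa}\le C\eps^{-4-\kappa(Q+3)} .
\]
It remains to choose $N$ so large that $4+\kappa(Q+3)\le\gamma$.
\end{proof}

These lemmas lead to the main theorem.

\begin{theorem}\label{main}
Under (A1)--(A3), the following statements about system (\ref{model}) are equivalent.
\begin{itemize}
\item[(a)] Condition (\ref{PE}) holds.
\item[(b)] The system is uniformly controllable with every dipole bound $\eps>0$.
\item[(c)] The system is uniformly controllable with some finite dipole bound.
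\end{itemize}
When they hold, for every $L_*>0$ and $\gamma>4$ there is a $C$ such that $T=C\eps^{-\gamma}$ can be used in Definition \ref{def} for all $0<\eps\le1$.
\end{theorem}

\begin{proof}
Assume (a). Let $A$ be the open reachable set of $(t_0,x_0)$. Let $A^-$ be the interior of the set of points from which $(t_f,x_f)$ can be reached with the same five input values.

The proof of Lemma \ref{growth} applies to $A^-$ with time reversed and with the same density $\rho$. Indeed, replacing $X_0$ by $-X_0$ and $k_a$ by $-k_a$ changes neither (\ref{liouville}) nor the perimeter measure. Suppose that $t_f-t_0\ge2C_2\eps^{-\gamma}$, and let $t=(t_0+t_f)/2$. Then $A_t$ and $A^-_t$ both have probability greater than $2/3$ for the density $\rho(t,\cdot)$. They therefore intersect, and $x_0$ can be steered to $x_f$.

By (\ref{dipole}), the input satisfies $|\m|\le\eps/\inf|\B|$. Replacing $\eps$ by $\eps\min\{1,\inf|\B|\}$ proves (b) and the time bound. Clearly (b) implies (c).

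Assume (c), and take $T$ for $L_*=1$. On any interval $[t,t+T]$ we can steer from $\L=0$ to $\L=\b(t+T)$. Along this trajectory $|\L|$ is bounded by a constant independent of $t$. By (A3), the functions $g(s,\cdot)$ lie in a fixed finite-dimensional space, so $|g|\le C\langle g^2\rangle^{1/2}$. Integrating (\ref{along}) gives
\[
1\le C\int_t^{t+T}\sigma^{1/2}\,ds\le C\Big(T\int_t^{t+T}\sigma\,ds\Big)^{1/2}.
\]
Since $C$ does not depend on $t$, this is (\ref{PE}).
\end{proof}

\begin{corollary}
Assume (A1)--(A3), and let $\B$ and the coefficients of $V$ be periodic or quasi-periodic. Then exactly one of the following holds.
\begin{itemize}
\item[(i)] The direction $\b$ is constant and $\b\cdot\btau\equiv0$, so that $\b\cdot\L$ is conserved under every input.
\item[(ii)] The system is uniformly controllable with every dipole bound.
\end{itemize}
\end{corollary}

\begin{proof}
Case (i) is the case $\sigma\equiv0$, and it excludes (ii). Otherwise the almost periodic function $\sigma$ exceeds a positive constant on a set of times with bounded gaps. Since $\dot\sigma$ is bounded, (\ref{PE}) follows.
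\end{proof}

\begin{corollary}\label{orbit}
Assume (A1) and (A2), and let $V$ be given by (\ref{gg}), with any orbit allowed there and any permanent dipole. If $J_1,J_2,J_3$ are not all equal, the system is uniformly controllable with every dipole bound. If they are all equal, this is so if and only if $\inf_t\int_t^{t+T_0}|\dot\b|^2\,ds>0$ for some $T_0$.
\end{corollary}

\begin{proof}
The torque of the permanent dipole is perpendicular to $\b$, so
\[
g=3\mu|\r|^{-5}(\b\times\r)\cdot\R\J\R^{\Tr}\r .
\]
The vectors $\b\times\r$ and $\r$ are orthogonal. An off-diagonal entry of $\R\J\R^{\Tr}$ has mean square $\sum_{i<j}(J_i-J_j)^2/30$. Hence
\begin{equation}
\sigma=|\dot\b|^2+\frac{3\mu^2|\b\times\r|^2}{10\,|\r|^8}\sum_{i<j}(J_i-J_j)^2 .
\label{explicit}
\end{equation}
For equal moments the assertion is now Theorem \ref{main}.

For unequal moments, suppose that $\int_{t_j}^{t_j+1}\sigma\,ds\to0$ for some sequence $t_j$. A subsequence of the translates of $\b$ and $\r$ converges in $C^1[0,1]$. By (\ref{explicit}), the limits satisfy $\dot\b=0$ and $\b\times\r=0$, and hence $\r\times\dot\r=0$. This contradicts $\inf|\r\times\dot\r|>0$. So (\ref{PE}) holds.
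\end{proof}

\begin{remark}
Consider a Keplerian ellipse in the field of a fixed dipole with unit axis ${\bf d}$. The field is a positive multiple of $3({\bf d}\cdot\r)\r-|\r|^2{\bf d}$, so its direction is constant only on the magnetic equator. By Corollary \ref{orbit}, the only uncontrollable case under (A1) is a spacecraft with three equal moments on the magnetic equator. Apart from this case, the equatorial obstruction found in \cite{yang16} is a property of the linearization. The two inertia inequalities of \cite{yang16} play no role in the global problem.
\end{remark}

\begin{remark}
The assumption of a potential cannot simply be dropped. A constant inertial torque larger than the largest coil torque increases one component of $\L$ under every input.
\end{remark}

\section{Conclusions}

For a solid rigid spacecraft with three coils, in a field and a conservative environment satisfying (A2) and (A3), condition (\ref{PE}) is necessary and sufficient for uniform global controllability with arbitrarily small dipole moments. No periodicity or energy integral is needed, because a small magnetic feedback always supplies an invariant probability density. For gravity gradient torque the condition is explicit, and it holds in every elliptic orbit when the principal moments are not all equal. The proof establishes that maneuvers exist within a polynomial time bound. It does not give a stabilizing feedback, and we do not claim that the exponent of the bound is optimal.

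\end{document}
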